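# An Exact Polynomial-Time Double-Oracle Algorithm for Zero-Sum Perfect-Recall Games in Rank × Size^ε Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory often decides which extensive-form games can be solved exactly. The sequence-form double-oracle algorithm of Bošanský, Kiekintveld, Lisý, and Pěchouček (2014) always stops at an exact Nash equilibrium, but its restricted game may grow into the whole game. We give an algorithm that keeps this guarantee and has a worst-case memory bound.

Consider a two-player zero-sum game with perfect recall and rational data, given by a read-only description of $\ell$ bits. Let $\rho$ be the rank of its normal-form payoff matrix, which is at most the number of sequences of either player. For every fixed $\varepsilon>0$, our deterministic algorithm writes an exact equilibrium to a write-only output in polynomial time, using $O((1+\min\{m,\rho\})\,\ell^\varepsilon)$ bits of working memory. Here $m$ is the number of sequences that our double-oracle loop would admit if left to run. The degree of the polynomial depends on $\varepsilon$.

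The contributions are (1) a short code for a best response and all of its regrets; (2) a small-memory procedure that rebuilds an interior-point iterate from this code; (3) the resulting convergence theorem; and (4) two limits: storing an equilibrium can take $\Omega(\rho^2)$ bits, and a smaller exponent of $\rho$ would put directed reachability in polynomial time and polynomially sublinear space.

## 1. Introduction

Exact solvers for imperfect-information games tend to run out of memory before they run out of time. The game tree need not be kept, because the rules can regenerate it. The linear program and its iterates are harder to do without.

Bošanský et al. (2014) addressed this problem by solving restricted games that grow by best-response sequences. Their main result, Theorem 5.5, states that the process is finite and ends at a Nash equilibrium of the full game. The memory savings are shown by experiment. The theorem itself permits the restricted game to become the full game.

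We prove a version of this theorem with bounds on time and memory. Let a zero-sum perfect-recall game have a rational description of length $\ell$ and a normal form of rank $\rho$. For every fixed $\varepsilon>0$, we compute an exact equilibrium in deterministic polynomial time with

$$O\big((1+\min\{m,\rho\})\,\ell^{\varepsilon}\big)$$

bits of working memory, where $m$ counts the sequences that our double-oracle loop would admit. The bound includes the restricted-game solver and both best-response oracles. It excludes only the read-only input and the write-only output.

The number of information sets and the length of the payoffs enter the bound only through $\ell^\varepsilon$. Games of rank $\ell^{o(1)}$ are therefore solved in less memory than any fixed power of their size, even if both players have many information sets. The rank is also small whenever one player has few sequences. In the search game in Table 3 of Bošanský et al., one player has about 1,460 sequences and the other has 273,099. Our result is theoretical, however, since the polynomial in the running time has a large degree.

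The solver follows the central path of the sequence-form linear program without storing a point on it. We show that such a point can be rebuilt from approximations, with small relative error, of the regrets of a single best response. These regrets are determined by $O(\rho)$ selected decisions and a little local information about each. An exchange procedure admits and deletes the selected decisions, and nothing else is carried between steps.

After related work and background, Section 4 describes the algorithm and Section 5 proves the theorem. Section 6 examines the limits of the bound.

## 2. Related Work

The sequence form (Koller, Megiddo, & von Stengel, 1996; von Stengel, 1996) gives a linear program with a variable or constraint for every sequence and information set. Zhang and Sandholm (2020) shrink its matrix by factorization. The earlier method of Koller and Megiddo (1992) runs the ellipsoid algorithm over one player's strategies and separates by best responses. It stores a high-precision square matrix whose order is that player's dimension.

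Double-oracle methods originate with McMahan, Gordon, and Blum (2003). Later work bounds iterations or samples (McAleer, Lanier, Wang, Baldi, & Fox, 2021; Tang et al., 2024), proves lower bounds on iterations (Zhang & Sandholm, 2024), or learns which strategies to admit (Murthy, Guan, Fridovich-Keil, & Topcu, 2026). These methods store their restricted games. The bundle method of McMahan and Gordon (2007) and the decomposition of Burch, Johanson, and Bowling (2014) save memory but return approximate equilibria.

The closest general result is due to Liu, Nguyen, and Yang (2025). They solve linear systems in linear space by modular arithmetic. They also approximate well-conditioned linear programs, with memory proportional to the number of variables times the working precision. The streaming method of Liu, Song, Zhang, Zhang, and Zhou (2020) uses memory quadratic in the dimension. On the sequence-form program, both bounds grow at least linearly with the number of information sets. We know of no published exact polynomial-time algorithm whose memory avoids this dependence and is also subquadratic in the smaller player's dimension.

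Several of our tools are classical. We use formula balancing (Brent, 1974; see Ganardi & Lohrey, 2017, for low-complexity versions), determinants from traces (Csanky, 1976), short-step path following (Renegar, 1988; Wright, 1997), and termination by projection (Ye, 1992). Our exchange rule is the one used for barycentric spanners (Awerbuch & Kleinberg, 2008). Eliminating subproblems by centering them is familiar from barrier decomposition (Zhao, 2001). The new parts are the two codes of Section 4.3, which remove the information sets from the stored state.

## 3. Technical Background

### 3.1 Sequence Form and Rank

Throughout, $G$ is a finite two-player zero-sum extensive-form game with perfect recall. Its description lists the tree, the information sets, and the rational payoffs and chance probabilities, in $\ell$ bits altogether.

Player $i$ has a set $\Sigma_i$ of sequences, and a nonempty sequence is identified by its last action. The polytope $X_i$ of realization plans consists of the vectors $x\ge0$ with $x_\emptyset=1$ and

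$$x_{\mathrm{seq}(I)}=\sum_{a\in A(I)}x_{\mathrm{seq}(I)a}\quad\text{for every information set } I \text{ of player } i. \tag{1}$$

Player 1 maximizes the payoff $x_1^\top Ax_2$, where $A$ is the sequence-form payoff matrix.

The *rank* $\rho$ of $G$ is the rank of its normal-form payoff matrix. To obtain a small matrix of this rank, call the first action of each information set its *default*. Let $D_i$ be the linear map that keeps the coordinates of $\emptyset$ and of the non-default actions, and recomputes the others from (1). It projects onto the solution space of (1). This space is the span of the pure plans, because $X_i$ contains a positive vector. Hence

$$\bar A=D_1^\top AD_2$$

has rank $\rho$ and gives the same payoffs as $A$ on $X_1\times X_2$. In particular, $\rho$ is at most one plus the number of non-default actions of either player.

### 3.2 Computation in Small Memory

Fix $\varepsilon\in(0,1]$. Constants and degrees of polynomials may depend on $\varepsilon$. Put

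$$S_0=\ell^\varepsilon,\qquad S_1=(\rho+1)\ell^\varepsilon,\qquad b=\lceil(\varepsilon/2)\log_2\ell\rceil,\qquad B=2^b .$$

Both $B\log\ell$ and $\log^2\ell$ are $O(S_0)$.

For $S\ge\log\ell$, an *$S$-routine* is a deterministic algorithm with read-only input and write-only output. On inputs of length polynomial in $\ell$, it takes polynomial time and $O(S)$ bits of working memory.

A composition of a constant number of $S$-routines is an $S$-routine: whenever a bit of an intermediate result is needed, we rerun the routine that produces it. All long vectors and matrices below are handled in this way and are never stored. The description of $G$ may likewise come from a program that writes it in time polynomial in $\ell$, at the cost of that program's workspace.

Iterated addition, iterated multiplication, comparison, and division with remainder of binary integers are computable in logarithmic space (Chiu, Davida, & Litow, 2001; Hesse, Allender, & Barrington, 2002). We represent rationals as unreduced fractions, so their iterated sums and products are also computable in logarithmic space. So are $A$, $D_i$, and $\bar A$.

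A *float* is a number $k2^e$ with integers $k,e$ of magnitude polynomial in $\ell$. It occupies $O(\log\ell)$ bits. A rational of polynomial length can be rounded to a float in logarithmic space, with any fixed inverse-polynomial relative error.

### 3.3 Decision Trees and Regrets

A *decision tree* is a rooted binary tree whose internal nodes are *choice nodes* or *observation nodes*. The children of $u$ are $u0$ and $u1$. A *flow* is a vector $z\ge0$, indexed by the nodes, with

$$z_{\rm root}=1,\qquad z_{u0}+z_{u1}=z_u\ \text{ at choice nodes},\qquad z_{u0}=z_{u1}=z_u\ \text{ at observation nodes}.$$

We write these equations as $Cz=c$. The matrix $C$ has full row rank, since in top-down order each row contains a new variable.

For a cost vector $g$, define *values* from the leaves upwards. At a leaf, $V_u=g_u$. At an observation node, $V_u=g_u+V_{u0}+V_{u1}$. At a choice node, $V_u=g_u+\min\{V_{u0},V_{u1}\}$.

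The *advantage* at a choice node is $f_u=V_{u0}-V_{u1}$. The *best-response policy* $\pi$ selects $u0$ if $f_u\le0$ and $u1$ otherwise. The *regrets* are $a_{u0}=\max\{f_u,0\}$ and $a_{u1}=\max\{-f_u,0\}$, with all other entries of $a$ equal to zero. Multiplying the recursion for $V_u$ by $z_u$ and summing gives $g^\top z=V_{\rm root}+a^\top z$ whenever $Cz=c$. Therefore

$$g-a\in\operatorname{im}C^\top. \tag{2}$$

The 0/1 flow $z^\pi$ that follows $\pi$ has $a^\top z^\pi=0$, so it minimizes the cost.

Let $n_u$ be the number of nodes in the subtree of $u$. Let $z^0$ be the flow that splits in the ratio $n_{u0}:n_{u1}$ at each choice node. For the cost $g_u=1/z^0_u$, induction gives $V_u=n_u/z^0_u$, and all advantages vanish. By (2),

$$1/z^0\in\operatorname{im}C^\top. \tag{3}$$

Products and quotients of vectors are always taken entrywise.

### 3.4 The Central Path

A *problem* consists of a decision tree, a skew-symmetric matrix $M$, and a vector $q$. A pair $(z,s)$ is *feasible* if

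$$Cz=c,\qquad s=q+Mz+C^\top v\ \text{ for some } v.$$

No signs are imposed. By skew symmetry, any two feasible pairs satisfy

$$(z-z')^\top(s-s')=0. \tag{4}$$

We use *cost problems*, in which $M=0$, and the *game problem* of Section 4.1, in which $q=0$. In both cases the nonnegative feasible pairs are the feasible points of a primal–dual pair of linear programs, and $z^\top s$ is the duality gap. By (3), the pair $(z^0,\;q+Mz^0+\mu/z^0)$ is feasible, and it is positive for large $\mu$. Two standard facts therefore apply.

- For each $\mu>0$ there is a unique positive feasible pair $(z(\mu),s(\mu))$ with $z(\mu)s(\mu)=\mu\mathbf 1$, called the *center* (Wright, 1997, Chapter 2).
- Call a nonnegative feasible pair with $z^\top s=0$ a *solution*. Some solution has $z+s>0$ (Goldman & Tucker, 1956).

For positive vectors, let $\operatorname{dist}(w,w')=\max_j|\ln(w_j/w'_j)|$.

## 4. Double-Oracle Algorithm with Bounded Memory

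The main loop stores a list of admitted actions. It calls a solver, SOLVE, whose memory depends on the rank of the game passed to it. The solver balances the players' decision trees, follows the central path while keeping only a code, and finishes with an exact projection. We describe these parts in order and then give the loop.

### 4.1 Balanced Game

Lemma 5.2 constructs, for each player, a decision tree $T_i$ of height $O(\log\ell)$ and a 0/1 matrix $L_i$ that maps the flows of $T_i$ onto $X_i$. Join $T_1$ and $T_2$ under an observation node to form $T$. Let $A'$ be $L_1^\top\bar AL_2$ multiplied by a positive integer that clears its denominators. The *game problem* on $T$ has $q=0$ and

$$M=\begin{pmatrix}0&-A'\\ A'^\top&0\end{pmatrix},$$

with an extra zero row and column for the root.

By linear programming duality, a flow $z$ belongs to a solution exactly when it minimizes the cost vector $Mz$ among all flows. This says that its two parts map to an equilibrium of $G$. Since $\operatorname{rank}M\le2\rho$, we can write $M=UW^\top$, where $U$ consists of at most $2\rho$ independent columns of $M$.

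Divide $T$ into *layers* of $b$ consecutive depths. The number of layers is bounded by a constant. A *block* is a connected component of a layer. It has fewer than $B$ nodes, and at most $B$ blocks hang directly below it.

Let $N$ be the larger of 64 and the number of nodes of $T$, and set

$$\gamma=N^{-4},\qquad \theta=\gamma/(8N).$$

We use these same constants on all subtrees of $T$. A positive feasible pair is *accurate for $\mu$* if $\operatorname{dist}(z,z(\mu))\le\gamma$ and $\operatorname{dist}(s,s(\mu))\le\gamma$.

### 4.2 Path Following

For $w>0$, let $\mathrm{NEWTON}(w,\mu)$ be the feasible pair satisfying

$$wz/\mu+s/w=2\cdot\mathbf 1. \tag{5}$$

An *$S$-code* for a problem is a pair of $S$-routines that may read the problem and $\mu$. ENCODE turns a pair accurate for $\mu$ into a string of $O(S)$ bits. DECODE turns this string into a vector $w>0$ with

$$\operatorname{dist}(w,s(\mu))\le6N\gamma. \tag{6}$$

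Given a code and a rational target $\mu>0$, the procedure $\mathrm{FOLLOW}(\mu)$ works as follows. Put $R=1+\sum_j|q_j|+\sum_{j,k}|M_{jk}|$. Choose the least integer $\tau\ge0$ with $(1+\gamma)^\tau\mu\ge2R/\gamma$, and let $\mu_t=(1+\gamma)^{\tau-t}\mu$. For $t=0,\dots,\tau$:

1. If $t=0$, take $w=q+Mz^0+\mu_0/z^0$. Otherwise decode $w$ from the stored string, with parameter $\mu_{t-1}$.
2. Round $w$ to a vector of floats within distance $\gamma$, and let $(z,s)=\mathrm{NEWTON}(w,\mu_t)$.
3. If $t=\tau$, output $(z,s)$. Otherwise encode $(z,s)$, and then replace the stored string.

### 4.3 The Two Codes

**Subtree code.** This code serves cost problems. ENCODE stores floats within distance $\gamma$ of two sets of numbers: the entries $s_u$ in the top block, and the entries $z_u$ at the roots of the blocks directly below it. Call the latter floats $\hat z_u$.

On the top block, DECODE returns the stored entries. On the subtree of each such root $u$, it runs $\mathrm{FOLLOW}(\mu)$ recursively with cost $\hat z_uq$ and divides the resulting $s$-vector by $\hat z_u$.

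**Regret code.** This code serves the game problem. Given $z$, put $\xi=W^\top z$. Let $\pi$, $f$, and $a$ be the best-response policy, advantages, and regrets of the cost $Mz=U\xi$.

For a choice node $u$, sum the rows of $U$ over the nodes reached from $u0$ under $\pi$, including $u0$. Subtract the corresponding sum for $u1$, and call the result $\phi_u$. This integer vector depends only on the choices of $\pi$ strictly below $u$, and

$$f_u=\phi_u\cdot\xi .$$

In each layer, ENCODE selects a set $J=J_0\cup J_1$ of choice nodes:

1. Choose $J_0$ to index a basis of the vectors $\phi_u$ in the layer that have $f_u=0$. Extend it by $J_1$ to a basis of all the vectors $\phi_u$ in the layer.
2. Write $\phi_u=\sum_{j\in J}\lambda_{uj}\phi_j$ in the current basis. While some $u$ in the layer and some $j\in J_1$ satisfy $|\lambda_{uj}f_j|>2|f_u|$, replace $j$ by $u$.
3. For each $j\in J$, store its index, the choices of $\pi$ in its block, and a float $y_j$ with $|y_j-f_j|\le\theta|f_j|/(2N)$.

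DECODE treats the layers from the bottom up. From the stored choices and the policy already recovered in lower layers, it computes $\phi_j$ for $j\in J$. It takes the least-norm solution $\tilde\xi$ of the equations $\phi_j\cdot\tilde\xi=y_j$. It then visits each block of the layer from the bottom up. At a choice node $u$ it computes $\tilde f_u=\phi_u\cdot\tilde\xi$ and selects $u0$ exactly when $\tilde f_u\le0$.

Finally, DECODE forms regrets $\tilde a$ from $\tilde f$. It runs $\mathrm{FOLLOW}(\mu)$ on the cost problem with $q=\tilde a$, using the subtree code, and returns the $s$-vector.

### 4.4 Exact Solution

Let $K\ge1$ be an integer of polynomial length that bounds the absolute values of the entries of $M$, and put $\Gamma=(2NK)^{2N}$. SOLVE obtains $(z,s)$ from $\mathrm{FOLLOW}(\Gamma^{-11})$ on the game problem and sets

$$P=\{j:z_j>s_j\},\qquad E=\{z':Cz'=c,\ z'_j=0\text{ for }j\notin P\}.$$

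Let $\bar z$ be the orthogonal projection of $z$ onto $E$, and let $\Pi$ be the orthogonal projector onto the direction space of $E$. SOLVE finds the least-norm solution $\Delta$ of

$$\Pi M\Pi\,\Delta=-\Pi M\bar z. \tag{7}$$

It outputs the images under $L_1$ and $L_2$ of the two parts of $z^\circ=\bar z+\Delta$.

### 4.5 Main Loop

For a set $\Phi$ of non-default actions, the restricted game $G[\Phi]$ keeps only the default actions and the actions in $\Phi$. Its strategies extend to $G$ by playing the default at missing information sets. Default strategies are taken from Bošanský et al. (2014). Because we always keep the default actions available, we do not need their temporary leaves.

Start with $\Phi=\emptyset$ and repeat:

1. Apply SOLVE to $G[\Phi]$ and extend the resulting strategies to $G$.
2. Compute a pure best response in $G$ for each player. If neither gains, output the extended strategies and stop.
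3. For each player who gains, add to $\Phi$ the non-default actions that the best response plays with positive probability against the opponent's strategy. Add them one at a time. As soon as $|\Phi|>\rho$, output $\mathrm{SOLVE}(G)$ and stop.

We call the last test the *cap*. Let $m$ be the final size of $\Phi$ when the loop runs without the cap.

## 5. Theoretical Results

We first show that the algebraic steps fit in small memory. We then analyze path following and the two codes, prove that the projection is exact, and derive the main theorem.

**Lemma 5.1** *For a rational matrix $H$ of rank $d$, the following are $((d+1)\log\ell)$-routines: selecting a maximal independent set of rows or columns, extending a given independent set to a maximal one, and finding the least-norm solution of a consistent system $Hu=h$.*

**Proof** Consider first the determinant of a matrix $F$ of order $k\le d+1$. Clear denominators, and choose a polynomially bounded $t$ with $|\det F|<2^t$. The first $t+1$ primes above $k$ have $O(\log\ell)$ bits each.

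Modulo each prime in turn, compute $\operatorname{tr}F,\dots,\operatorname{tr}F^k$ by repeatedly applying $F$ to each unit vector. This stores $O(k)$ residues. Newton's identities divide only by $1,\dots,k$, so they give the determinant modulo the prime. The Chinese remainder formula uses only modular inverses of short numbers and the operations of Section 3.2. By composition, it recovers $\det F+2^t$.

Independent sets can now be grown greedily by testing Gram determinants. If $J$ indexes a row basis, the least-norm solution is $H_J^\top(H_JH_J^\top)^{-1}h_J$, which we evaluate by Cramer's rule. □

**Lemma 5.2** *An $S_0$-routine constructs a decision tree $T_i$ of height $O(\log\ell)$ and a 0/1 matrix $L_i$ that maps its flows onto $X_i$.*

**Proof** The function $\zeta\mapsto\min_{x\in X_i}\zeta^\top x$ equals $F_\emptyset$, where

$$F_\sigma=\zeta_\sigma+\sum_{I:\,\mathrm{seq}(I)=\sigma}\ \min_{a\in A(I)}F_{\sigma a}.$$

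Write this as a binary formula with $O(|\Sigma_i|)$ nodes and gates $\min$ and $+$. We balance it by Brent's method. Let $F_u$ be the value of node $u$ and $|u|$ the size of its subformula.

If a descendant $w$ of $u$ is replaced by a variable $t$, the value of $u$ has the form $\min\{\alpha_{uw},\beta_{uw}+t\}$. For $w=u$ the coefficients are $(\infty,0)$. For a child $w$ with sibling $w'$, they are $(F_{w'},0)$ at a minimum gate and $(\infty,F_{w'})$ at a sum gate. For $p$ on the path from $u$ to $w$,

$$\alpha_{uw}=\min\{\alpha_{up},\beta_{up}+\alpha_{pw}\},\qquad\beta_{uw}=\beta_{up}+\beta_{pw}. \tag{8}$$

Give $F_u$ the size $|u|$, and give $\alpha_{uw}$ and $\beta_{uw}$ the size $|u|-|w|$.

To expand $F_u$ at an internal node, take the deepest node $p$ in its subformula with $|p|>|u|/2$. Use $F_u=\min\{\alpha_{up},\beta_{up}+F_p\}$ and express $F_p$ through its children. All remaining terms have at most half the size.

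To expand a coefficient of size $k>0$, take the last node $p$ on the path with $|u|-|p|\le k/2$, and let $p'$ be the next node. Split at $p$ and $p'$ using (8). This leaves coefficients of size at most $k/2$ and the value of the sibling of $p'$, which has size less than $k$.

Sizes thus halve every two expansions, and the new formula has height $O(\log\ell)$. A coefficient $\alpha_{uw}$ is infinite exactly when the path from $u$ to $w$, excluding $w$, has no minimum gate. We omit the branches that contain such a coefficient as a term or summand. A depth-first traversal writes the formula in polynomial time with $O(\log^2\ell)$ bits.

Read minimum gates as choice nodes and sum gates as observation nodes. Each leaf carries either $0$ or a variable. Let $(L_iz)_\sigma$ be the total flow at the leaves carrying $\zeta_\sigma$. By Section 3.3, the formula computes $\min_z\zeta^\top L_iz$ over flows. The image of the flows and the polytope $X_i$ therefore have the same minimum in every direction, so they are equal. □

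**Lemma 5.3** *Consider $T$ or a subtree rooted at the root of a block.*

*(a) For a positive diagonal matrix $\Omega$, the affine map*

$$Z(p)=\arg\min\{\tfrac12z^\top\Omega z-p^\top z:\ Cz=c\}$$

*is computed by an $S_0$-routine. This remains true if one child subtree is deleted at some choice nodes.*

*(b) NEWTON is well defined. It is an $S_0$-routine for cost problems and an $S_1$-routine for the game problem.*

**Proof** (a) Fix the entry $z_u$ at the root of a block. The least possible contribution of the subtree of $u$ is a strictly convex quadratic polynomial in $z_u$.

Suppose these polynomials are known for the next layer down. Each block then gives a strictly convex quadratic program with $O(B)$ variables and only equality constraints. Its solution is affine in $z_u$ and is found by Lemma 5.1 with $O(B\log\ell)$ bits. Treating the blocks one after another gives the polynomials for the current layer. A second pass, from the top down, recovers $z$. The whole computation composes two routines per layer.

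(b) With $\Omega=\operatorname{diag}(w^2/\mu)$, equation (5) reads $s=2w-\Omega z$. We must solve the square system

$$(\Omega+M)z+C^\top v=2w-q,\qquad Cz=c.$$

A solution of the homogeneous system has $z^\top\Omega z=0$, so $z=0$ and then $v=0$. The system is therefore nonsingular.

It is equivalent to $z=Z(2w-q-Mz)$, which settles the case $M=0$. For the game problem, Lemma 5.1 computes $U$ and $W$. The vector $\xi=W^\top z$ is the unique solution of

$$\xi=W^\top Z(2w-q-U\xi).$$

This is a linear system of order at most $2\rho$. Part (a) gives its coefficients and Lemma 5.1 solves it. □

**Lemma 5.4** *Consider a problem with $n\le N$ nodes.*

*(a) If a positive feasible pair has $\operatorname{dist}(zs,\mu\mathbf 1)\le\eta\le1$, then $z$ and $s$ are within distance $N\eta$ of $z(\mu)$ and $s(\mu)$.*

*(b) If $\operatorname{dist}(w,s(\mu))\le8N\gamma$, then $\mathrm{NEWTON}(w,\mu)$ is accurate for $\mu$.*

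**Proof** (a) Put $\alpha=z/z(\mu)$ and $\beta=s/s(\mu)$. By (4), $\sum_j(\alpha_j-1)(\beta_j-1)=0$. Rearranging,

$$\sum_j\big(\sqrt{\alpha_j}-\sqrt{\beta_j}\big)^2=\sum_j\big(1-\sqrt{\alpha_j\beta_j}\big)^2\le n\eta^2 .$$

The $j$th term on the left equals $4\sqrt{\alpha_j\beta_j}\,\sinh^2\big(\tfrac14\ln(\alpha_j/\beta_j)\big)$, which is at least $\tfrac19\ln^2(\alpha_j/\beta_j)$. Thus $|\ln(\alpha_j/\beta_j)|\le3\sqrt n\,\eta$. Since also $|\ln(\alpha_j\beta_j)|\le\eta$, both $|\ln\alpha_j|$ and $|\ln\beta_j|$ are at most $2\sqrt n\,\eta\le N\eta$.

(b) Let $\eta=8N\gamma$. Put $\alpha=wz/\mu$ and $\beta=s/w$ for the Newton pair, and define $\alpha^*,\beta^*$ in the same way for the center. Then $\alpha+\beta=2\cdot\mathbf 1$, while $\alpha^*_j=1/\beta^*_j\in[e^{-\eta},e^\eta]$. By (4), the vectors $\alpha-\alpha^*$ and $\beta-\beta^*$ are orthogonal. Each therefore has Euclidean norm at most

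$$\|2\cdot\mathbf 1-\alpha^*-\beta^*\|_2\le\sqrt n\,(2\cosh\eta-2)\le1.1\sqrt n\,\eta^2 .$$

The entries of $z/z(\mu)=\alpha/\alpha^*$ and $s/s(\mu)=\beta/\beta^*$ thus differ from 1 by at most $2\sqrt n\,\eta^2<1/2$. Hence the pair is positive, and both distances are at most $4\sqrt n\,\eta^2\le N\eta^2=64N^{-5}\le\gamma$. □

**Lemma 5.5** *If a problem has an $S$-code and NEWTON is an $S$-routine for it, then $\mathrm{FOLLOW}(\mu)$ is an $S$-routine whose output is accurate for $\mu$.*

**Proof** At $t=0$, before rounding, $(z^0,w)$ is feasible and each $z^0_jw_j/\mu_0$ differs from 1 by at most $R/\mu_0\le\gamma/2$. Lemma 5.4(a) gives $\operatorname{dist}(w,s(\mu_0))\le N\gamma$.

The same lemma gives $\operatorname{dist}(s(\mu_{t-1}),s(\mu_t))\le N\gamma$. If the pair at step $t-1$ was accurate, the rounded vector at step $t$ is within $6N\gamma+N\gamma+\gamma\le8N\gamma$ of $s(\mu_t)$. By Lemma 5.4(b) and induction, every pair is accurate.

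The number $\tau$ is polynomially bounded. We must also check that the lengths of the numbers do not compound from step to step. Each step changes $\ln s_j(\mu_t)$ by at most 1, so one polynomial bounds the exponents of the rounded vectors $w$ over the whole run. A single polynomial then bounds the inputs of NEWTON and ENCODE and the exponents in the stored strings.

Each step composes a constant number of $S$-routines. Only a counter and two code strings are stored outside them. □

**Lemma 5.6** *The subtree code is an $S_0$-code for cost problems. Consequently, an $S_0$-routine produces an accurate pair for any rational cost on $T$ and any rational $\mu>0$ of polynomial length.*

**Proof** We use induction on the number of layers. On the top block, the decoded entries are within $2\gamma$ of $s(\mu)$. This covers trees with one layer.

Let $u$ be the root of a block directly below the top block, and restrict all vectors to the subtree of $u$. Every row of $C$ restricts either to an internal flow equation of this subtree or to a multiple of its root row. Hence

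$$\big(z(\mu)/z_u(\mu),\ \hat z_u\,s(\mu)\big)$$

is a positive feasible pair for the subtree with cost $\hat z_uq$. Its entrywise products equal $\mu\hat z_u/z_u(\mu)$, which is within distance $2\gamma$ of $\mu$.

By Lemma 5.4(a), $\hat z_us(\mu)$ is within $2N\gamma$ of the $s$-vector of the subtree's center. By induction and Lemma 5.5, the recursive call finds that vector to within $\gamma$. Dividing by $\hat z_u$ proves (6).

The string holds at most $2B$ floats. Each level of recursion enlarges input lengths and time polynomially, and memory by a constant factor. The depth of the recursion is constant. □

**Lemma 5.7** *(a) An $S_0$-routine computes the best-response policy and the advantages for any rational cost on $T$.*

*(b) The regret code stores $O(S_1)$ bits. Its decoder recovers $\pi$ exactly, and $|\tilde a_u-a_u|\le\theta a_u$ for all $u$. Encoding and the computation of $\tilde a$ are $S_1$-routines.*

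**Proof** (a) Suppose $\pi$ is known in the lower layers. Visit one block at a time from the bottom up, keeping its fewer than $B$ choices in memory. At a choice node $u$, the policy is known at all proper descendants. So $f_u$ is a difference of two explicit sums of costs and is computable in logarithmic space. Compose this routine once per layer.

(b) Fix a layer. Every $\phi_u$ with $f_u=0$ lies in the span of the vectors indexed by $J_0$, so $\lambda_{uj}=0$ for all $j\in J_1$. Such a node never enters $J_1$. The quantity

$$\frac{\sqrt{\det\operatorname{Gram}(\phi_j:j\in J)}}{\prod_{j\in J_1}|f_j|}$$

is therefore well defined. An exchange preserves the basis property and multiplies this quantity by $|\lambda_{uj}f_j|/|f_u|>2$.

The Gram determinant is a positive integer of polynomial length, and the $f_j$ are nonzero rationals of polynomial length. Hence there are polynomially many exchanges. Since $|J|\le2\rho$, part (a) and Lemma 5.1 carry them out in memory $O(S_1)$. The stored string has $O(\rho(B+\log\ell))$ bits per layer.

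When the exchanges stop, any $\tilde\xi$ with $\phi_j\cdot\tilde\xi=y_j$ for $j\in J$ satisfies, at every choice node of the layer,

$$|\phi_u\cdot\tilde\xi-f_u|\le\sum_{j\in J_1}|\lambda_{uj}f_j|\,\frac{\theta}{2N}\le\theta|f_u|. \tag{9}$$

In particular, signs and zeros are preserved.

Suppose the decoder has recovered $\pi$ in all lower layers. The stored blocks then give the correct vectors $\phi_j$ for $j\in J$, so (9) applies to its $\tilde\xi$. Now use induction from the bottom of each block. When the decoder reaches $u$, all choices below $u$ are correct. It therefore computes the true $\phi_u$, and by (9) it makes the correct choice at $u$.

Thus $\pi$ is recovered, and (9) gives the bound on $\tilde a$. Each layer needs one application of Lemma 5.1 and the choices of one additional block at a time. The number of layers is constant. □

**Lemma 5.8** *The regret code is an $S_1$-code for the game problem.*

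**Proof** Lemmas 5.6 and 5.7 give the time and memory bounds. It remains to prove (6).

Let $(z,s)$ be accurate, so that $\mu/2\le z_js_j\le2\mu$ for all $j$. By (2), $s=a+C^\top v'$ for some $v'$. The best-response flow gives $c^\top v'=s^\top z^\pi\ge0$. Therefore

$$z_ja_j\le z^\top a=z^\top s-c^\top v'\le2N\mu,$$

and so $a_j\le4Ns_j$.

Put $s'=\tilde a+C^\top v'$. By Lemma 5.7, $|s'_j-s_j|\le\theta a_j\le\gamma s_j/2$. Hence $s'>0$ and $\operatorname{dist}(s',s)\le\gamma$.

The pair $(z,s')$ is feasible for the cost problem with $q=\tilde a$, and $\operatorname{dist}(zs',\mu\mathbf 1)\le3\gamma$. By Lemma 5.4(a), $s'$ is within $3N\gamma$ of the $s$-vector of that problem's center. The decoded vector $w$ is within $\gamma$ of the same vector. Altogether,

$$\operatorname{dist}(w,s(\mu))\le\gamma+3N\gamma+\gamma+\gamma\le6N\gamma. \qquad\square$$

**Lemma 5.9** *SOLVE is an $S_1$-routine, and its output is an exact Nash equilibrium.*

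**Proof** Put $\mu=\Gamma^{-11}$. By Lemmas 5.2, 5.3, 5.5, and 5.8, an $S_1$-routine produces a pair $(z,s)$ accurate for $\mu$. Write $s=Mz+C^\top v$.

An integer matrix of order at most $2N$, with entries bounded by $K$, has determinant at most $\Gamma$ in absolute value. Cramer's rule on a maximal nonsingular submatrix gives the following error bound.

> (∗) Suppose a consistent linear system has at most $2N$ unknowns and integer coefficients bounded by $K$. A point that violates each equation by at most $t$ is within Euclidean distance $(2N)^{3/2}\Gamma t\le\Gamma^2t$ of a point that satisfies them all.

*The support is correct.* In the variables $(z',v')$, the solutions of the game problem form the polyhedron

$$Cz'=c,\qquad z'\ge0,\qquad s'=Mz'+C^\top v'\ge0,\qquad c^\top v'=0 .$$

It is bounded: $z'$ is a flow, the identity $(z^0)^\top s'=(z^0)^\top Mz'$ bounds $s'$, and $C^\top$ is injective. At a vertex, every positive entry of $z'$ or $s'$ is at least $1/\Gamma$.

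Let $P^*$ be the set of coordinates at which $z'$ is positive in some solution. For $j\in P^*$, some vertex has $z'_j\ge1/\Gamma$. For $j\notin P^*$, the Goldman–Tucker theorem gives a vertex with $s'_j\ge1/\Gamma$. By (4), every solution satisfies

$$z'^\top s(\mu)+z(\mu)^\top s'=z(\mu)^\top s(\mu)\le N\mu .$$

Thus $s_j(\mu)\le N\Gamma\mu$ for $j\in P^*$, and $z_j(\mu)\le N\Gamma\mu$ otherwise. Using $z_j(\mu)s_j(\mu)=\mu$ and accuracy, we get

$$\begin{aligned}
s_j&\le\Gamma^2\mu,& z_j&\ge\Gamma^{-2}&&(j\in P^*),\\
z_j&\le\Gamma^2\mu,& s_j&\ge\Gamma^{-2}&&(j\notin P^*).
\end{aligned} \tag{10}$$

Hence $P=P^*$.

*The projection is a solution.* Consider the linear system

$$Cz'=c,\qquad z'_j=0\ \ (j\notin P),\qquad(Mz'+C^\top v')_j=0\ \ (j\in P). \tag{11}$$

Applying (4) to two solutions shows that $s'$ vanishes on $P$ in every solution. So (11) is consistent.

For $z'\in E$, a suitable $v'$ exists exactly when $Mz'$ is orthogonal to the direction space of $E$. The vectors $z'$ allowed by (11) therefore form the affine space

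$$E^*=\{z'\in E:\Pi Mz'=0\}.$$

It follows that (7) is consistent. Its least-norm solution lies in the image of $\Pi$, so $z^\circ$ is the point of $E^*$ nearest to $\bar z$. By Pythagoras, it is also the point nearest to $z$.

By (10), the point $(z,v)$ violates (11) by at most $\Gamma^2\mu$. Then (∗) gives $\|z^\circ-z\|_2\le\Gamma^4\mu$.

Now fix $z'=z^\circ$ in (11). The remaining system in $v'$ is consistent, and $v$ violates it by at most $\Gamma^2\mu+NK\Gamma^4\mu\le\Gamma^5\mu$. By (∗), some $v^\circ$ within $\Gamma^7\mu$ of $v$ satisfies it. The vector $s^\circ=Mz^\circ+C^\top v^\circ$ differs from $s$ by at most $\Gamma^8\mu=\Gamma^{-3}$ in each entry.

By (10) and (11), $z^\circ$ is positive on $P$ and zero elsewhere, while $s^\circ$ is zero on $P$ and positive elsewhere. So $(z^\circ,s^\circ)$ is a solution, and the output is an equilibrium.

*The projection fits in memory.* The set $P$ is the support of a flow. It is therefore obtained from $T$ by deleting one child subtree at some choice nodes. Lemma 5.3(a) with $\Omega=I$ computes the projection onto $E$, whose linear part is $\Pi$. The matrix in (7) has rank at most $2\rho$, so Lemma 5.1 computes $\Delta$. □

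**Theorem 5.10** *Fix $\varepsilon\in(0,1]$. Let $G$ be a two-player zero-sum extensive-form game with perfect recall, rational data, description length $\ell$, and rank $\rho$. Let $m$ be as in Section 4.5. The double-oracle algorithm of Section 4 stops after at most $1+\min\{m,\rho\}$ iterations. It outputs rational realization plans $x_1,x_2$ with*

$$\max_{x\in X_1}x^\top Ax_2=\min_{y\in X_2}x_1^\top Ay=V^*,$$

*where $V^*$ is the value of $G$. The algorithm is deterministic and runs in time polynomial in $\ell$, with degree depending on $\varepsilon$. With read-only input and write-only output, it uses*

$$O\big((1+\min\{m,\rho\})\,\ell^\varepsilon\big)$$

*bits of working memory. It needs no prior knowledge of $m$ or $\rho$.*

**Proof** If the algorithm stops in step 2, neither player has a profitable deviation. If it stops at the cap, Lemma 5.9 applies. In both cases the output is an equilibrium, which gives the displayed equalities.

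Suppose a best response gains but contributes no new action. Change it to the default at every information set that is reached with probability zero. The resulting strategy is available in $G[\Phi]$ and has the same payoff. This contradicts the fact that step 1 found an equilibrium of $G[\Phi]$. So every iteration except the last enlarges $\Phi$ and ends with $|\Phi|\le\min\{m,\rho\}$. This proves the bound on iterations.

The loop stores only the old and the new list, each with at most $1+\min\{m,\rho\}$ actions. From a list, the description of $G[\Phi]$ and the default extension of its strategies are computable in logarithmic space.

By Section 3.1, $G[\Phi]$ has rank at most $|\Phi|+1$. Lemma 5.9 therefore performs step 1 within the stated memory. Lemmas 5.2 and 5.7(a) compute the best responses with $O(S_0)$ bits. Each is a pure plan, because it is an integer point of $X_i$.

To test the cap, we greedily collect independent columns of $\bar A$ until we have $|\Phi|$ of them or no more can be added. This takes $O((|\Phi|+1)\log\ell)$ bits.

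The call $\mathrm{SOLVE}(G)$ occurs only if $m>\rho$, and then its memory $O(S_1)$ is within the bound. Each iteration composes a constant number of polynomial-time routines, so the total time is polynomial. □

## 6. Limits of the Memory Bound

Our algorithm recomputes its answer while writing it. The first proposition shows that something of this kind is necessary. Call an algorithm *explicit* if its final memory determines an equilibrium without further access to the payoffs. Solvers that keep their final realization plans are explicit. This includes the sequence-form double-oracle algorithm with a fixed default rule.

**Proposition 6.1** *There is a family of games of rank 1 on which every explicit exact algorithm needs $\Omega(\ell/\log\ell)$ bits in the worst case. There is also a family with $\ell=O(\rho^2\log\rho)$ on which it needs $\Omega(\rho^2)$ bits.*

**Proof** For the first family, Nature picks one of $d$ positions uniformly and reveals it. Player 1 names a bit and wins 1 if it matches that position of a fixed string. Player 2 has no moves. The rank is 1 and $\ell=O(d\log d)$. The $2^d$ strings give distinct unique optimal strategies.

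For the second family, let $F$ be a strictly lower triangular 0/1 matrix of order $2d$, and take the payoff matrix $I-F$. Its inverse $\sum_kF^k$ is nonnegative with unit diagonal. Normalizing $(I-F)^{-\top}\mathbf 1$ and $w=(I-F)^{-1}\mathbf 1$ gives an equilibrium with full supports. Every optimal column strategy must then equalize all rows, so it is proportional to $w$.

Fill the first $d$ rows of $F$ with ones below the diagonal, so that $w_j=2^{j-1}$ for $j\le d$. In the remaining rows, put arbitrary bits in the first $d$ columns and zeros elsewhere. Then

$$w_{d+i}/w_1=1+\sum_{j\le d}F_{d+i,j}\,2^{j-1}.$$

The equilibrium thus determines all $d^2$ bits, and $\rho=2d$. □

On these two families, Theorem 5.10 uses $O(\ell^\varepsilon)$ and $O(\rho^{1+3\varepsilon})$ bits, respectively.

Lowering the exponent of $\rho$ meets a known barrier. Liu et al. (2025) point out the same barrier for linear systems, and report that solving directed reachability in polynomial time and $O(n^{0.99})$ space is open.

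**Proposition 6.2** *Suppose that for some $\delta\in(0,1)$ and every $\varepsilon>0$, exact equilibria can be computed in polynomial time with $O((\rho+1)^{1-\delta}\ell^\varepsilon)$ bits. Then reachability in directed graphs with $n$ vertices can be decided in polynomial time with $O(n^{1-\delta/2})$ bits.*

**Proof** Let $s$ be the source and $t$ the target. The minimizing player picks a distribution $y$ on the vertices. The maximizing player has a row with payoff $y_u-y_v$ for each edge $(u,v)$, a row with payoff $y_v-y_s$ for each vertex $v$, and a row with payoff $y_t$.

If all these payoffs are nonpositive, then $y_s>0$, $y_t=0$, and $y$ does not decrease along edges. Hence $t$ is unreachable. Conversely, if $t$ is unreachable, the uniform distribution on the vertices reachable from $s$ makes all payoffs nonpositive.

So the value is positive exactly when $t$ is reachable. The game is constructible in logarithmic space and has $\rho\le n$ and $\ell=O(n^4)$. Take $\varepsilon=\delta/8$. □

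## 7. Conclusion

A double-oracle algorithm can be exact, run in polynomial time, and obey a worst-case memory bound. For rational zero-sum games with perfect recall and any fixed $\varepsilon>0$, memory $O((\rho+1)\ell^\varepsilon)$ always suffices. Less is used when the loop admits fewer than $\rho$ sequences. The key step is that a few selected decisions determine all best-response regrets to small relative error, and these regrets determine a point near the central path.

The result has two limitations. When the rank is comparable to the total number of sequences and the loop admits many of them, the bound is not sublinear in that number. Recomputation also makes the running time far too large for practical use. We leave open whether the factor $\ell^\varepsilon$ can be made polylogarithmic in polynomial time, and whether the regret code can be decoded quickly enough to help existing solvers.
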